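\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact Worst-Case Stability Threshold of the FFLS-based Diffusion Filter over Markovian Switching Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the diffusion forgetting factor least squares (FFLS) filter may forget over a randomly switching network. The digraphs follow a finite irreducible Markov chain, have self-loops and a strongly connected union, and need not be balanced. The pooled regressors are assumed to fail to be exciting on a window of length $N$ with probability $O(e^{-\eta N})$, which is strictly weaker than the usual cooperative excitation condition. They may depend on past, but not anticipate future, switching. We prove that the inverse information matrices have bounded $q$-th moments if the forgetting factor $\alpha$ satisfies
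\[
q\log(1/\alpha)<\min\Big\{\zeta,\ \frac{\eta}{1+q/\chi}\Big\},
\]
where $\zeta$ and $\chi$ are an outage exponent and a dilution exponent of the network. Exponential stability and tracking error bounds follow under moment conditions on the signals. The threshold is exact for every such network: under the opposite strict inequality, the moments diverge for some admissible bounded regressors. One third of the range remains valid under arbitrary dependence between the regressors and the network.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ sensor} network without a fusion center can track a time-varying parameter by letting each sensor update its own estimate and then combine it with those of its neighbors. When the local update is least squares with a forgetting factor $\alpha$, a smaller $\alpha$ gives a faster response. It also makes the filter more likely to run out of information when the signals are poor or the links fail. How small $\alpha$ may be is therefore a basic design question.

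Early analyses used strong statistical assumptions. For example, Mateos and Giannakis in \cite{MG} treated distributed recursive least squares with white regressors. Such assumptions exclude feedback. For a single sensor, Guo in \cite{Guo94} established the stability of FFLS under a conditional excitation condition that allows it (see also \cite{GLP}). Cooperative versions of this condition were used by Xie and Guo in \cite{XG} for least mean squares (LMS), by Xie et al.\ in \cite{XGL} for a Kalman filter over a fixed balanced digraph, and by Gan et al.\ in \cite{GCW} for LMS with compressed communication. For constant parameters, distributed least squares was studied in \cite{XZG,GXLZ}, and Zhang et al.\ in \cite{ZLF} analyzed regularized online regression over random digraphs.

The closest work is that of Gan, Xie, Liu and L\"u \cite{GXLL}, who introduced the filter studied here. We know of no later improvement of their network results. They assume the cooperative excitation condition with window $h$ and rate $\lambda$, recalled in (\ref{CE}) below. For a fixed connected undirected graph $\mathcal G$, they prove $L_p$-stability when
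\begin{equation}\label{old}
\lambda^{\frac{a_{\min}^2}{32pmh(4h+D_{\mathcal G}-1)}}<\alpha<1 .
\end{equation}
Here $m$ is the dimension of the parameter, $D_{\mathcal G}$ is the diameter, and $a_{\min}$ is the smallest entry of the $D_{\mathcal G}$-th power of the weight matrix. Their Theorem 5.1 extends the tracking bound to balanced digraphs driven by an irreducible aperiodic Markov chain, without specifying a range for $\alpha$.

A switching network can deprive a sensor of information in two ways. A group of sensors may be cut off for a long time, which we call \emph{outage}. On unbalanced graphs there is a second effect. A sensor that listens but is not heard keeps averaging its own data away, so that little is left when its outgoing links return. We call this \emph{dilution}. In this paper we quantify both effects and show that, together with the excitation rate, they determine the admissible forgetting factors. The main contributions are the following.

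\begin{itemize}
\item For each finite irreducible Markov network with self-loops and a strongly connected union, we find the exact threshold for $\alpha$, in the worst case over non-anticipating regressors with a given excitation exponent (Lemma \ref{lemP} and Theorems \ref{thexp}, \ref{thtrack} and \ref{thsharp}). Only the boundary value is left undecided. Neither balance nor aperiodicity is required.
\item The excitation condition is strictly weaker than that of \cite{GXLL}, and it is necessary when the regressors take finitely many values. The moment conditions are also weaker. With no assumption on the joint law of the regressors and the network, the range of $\log(1/\alpha)$ shrinks by a factor of at most three.
\item Under the excitation and moment conditions of \cite{GXLL}, for balanced graphs and non-anticipating regressors, the range becomes $\alpha^p>\max\{\rho,\kappa^{1/h}\}$. Here $\rho$ is a spectral radius and $\kappa<\sqrt\lambda$ is explicit. On a fixed strongly connected graph, $\alpha\ge\lambda^{1/(2ph)}$ suffices in place of (\ref{old}).
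\end{itemize}

Several ideas have antecedents. Bajovi\'c et al.\ in \cite{BXMS} showed that the most likely disconnection governs the large deviations of products of i.i.d.\ symmetric stochastic matrices; our outage exponent is a directed Markovian analogue. Defining a tail exponent as the root of a moment Lyapunov function, as we do for dilution, goes back to Kesten \cite{Kesten}. The supermartingale in Lemma \ref{lemCE} is the device used in \cite{Guo94}. The main work here is to control repeated alternation between dilution and lack of excitation, and to construct an alternation that attains the bound.

The paper is arranged as follows. Sections \ref{secform} and \ref{secalg} describe the problem and the algorithm. Section \ref{secstab} proves stability, Section \ref{secsharp} proves that the threshold is exact, and Section \ref{secend} concludes.

\section{Problem Formulation}\label{secform}
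\subsection{Matrix theory}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm of a vector, and $\|X\|_{L_p}$ for the $L_p$-norm of $\|X\|$. The $j$-th coordinate vector is $e_j$, and $\one_U=\sum_{j\in U}e_j$. Inequalities between vectors are entrywise, and those between symmetric matrices are in the semidefinite order. The indicator of an event $H$ is $I_H$, and $a_+=\max\{a,0\}$. The letters $C,c$ in estimates denote positive constants that may change from line to line.

\begin{lemma}\label{lemproj}
If $R>0$ and $R\ge\sum_kX_k^\top X_k$ for finitely many matrices $X_k$, then for any vectors $z_k$ of matching dimensions,
\[
\Big\|R^{-1}\sum_kX_k^\top z_k\Big\|\le\|R^{-1}\|^{1/2}\Big(\sum_k\|z_k\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The matrix $X$ obtained by stacking the $X_k$ satisfies $\|XR^{-1/2}\|\le1$. Hence $\|R^{-1}X^\top\|\le\|R^{-1/2}\|$.
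\end{proof}

\subsection{Graph theory}
Let $\V=\{1,\dots,n\}$ be the set of sensors. Let $\{r(t),t\ge0\}$ be a homogeneous Markov chain on a finite set $\St$, with transition matrix $\Pi$ and any initial law. We write $\Pr_b$ and $\E_b$ when the chain starts at $b$. For $\K\subset\St$, $\Pi_\K$ is the corresponding principal submatrix.

Each state $b$ carries a nonnegative matrix $\A_b$ with unit row sums and positive diagonal. The entry $[\A_b]_{ij}$ is the weight that sensor $i$ gives to sensor $j$, and the digraph $\mathcal G_b$ has an edge from $j$ to $i$ when it is positive. The digraph is \emph{balanced} if the column sums also equal one. (In Section V of \cite{GXLL} the weights are indexed in the transposed way.) Fix a lower bound $\delta\in(0,1)$ for all positive weights, and put
\[
\A(t,k)=\A_{r(t)}\cdots\A_{r(k+1)},\qquad \A(k,k)=I_n .
\]
All positive entries of $\A(t,k)$, including the diagonal ones, are at least $\delta^{t-k}$. Multiplying a vector by $\A_b$ neither increases its largest entry nor decreases its smallest.

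A nonempty proper subset $S\subset\V$ is \emph{closed in state $b$} if $[\A_b]_{ij}=0$ for all $i\in S$ and $j\in S^c$. In that case
\begin{equation}\label{closed}
\A_b\one_{S^c}\le\one_{S^c}.
\end{equation}
We denote by $\St_S$ the set of states in which $S$ is closed.

\subsection{Observation model}
Sensor $i$ observes a random regressor $\varphi_{t,i}\in\mathbb R^m$ and the output
\[
y_{t+1,i}=\varphi_{t,i}^\top\theta_t+w_{t+1,i},\qquad t\ge0,
\]
where $w_{t+1,i}$ is a noise and $\theta_t$ is the parameter to be tracked. We set $\Delta\theta_t=\theta_{t+1}-\theta_t$ and define the pooled Gram matrix
\[
G(t,k)=\sum_{l=k+1}^{t}\sum_{j=1}^n\varphi_{l,j}\varphi_{l,j}^\top .
\]

\section{The Distributed FFLS Algorithm}\label{secalg}
Fix $\alpha\in(0,1)$ and write $\beta=\log(1/\alpha)$. Sensor $i$ starts from an estimate $\hat\theta_{0,i}$ and a deterministic matrix $P_{0,i}>0$. In terms of $R_{t,i}=P_{t,i}^{-1}$, the adaptation and combination steps of \cite{GXLL} together read
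\begin{align*}
R_{t+1,i}&=\sum_j[\A_{r(t)}]_{ij}\big(\alpha R_{t,j}+\varphi_{t,j}\varphi_{t,j}^\top\big),\\
\hat\theta_{t+1,i}&=P_{t+1,i}\sum_j[\A_{r(t)}]_{ij}\big(\alpha R_{t,j}\hat\theta_{t,j}+\varphi_{t,j}y_{t+1,j}\big).
\end{align*}
Let $\tilde\theta_{t,i}=\theta_t-\hat\theta_{t,i}$. For given $t$ and $i$, put $c_{k,j}=\alpha^{t-k}[\A(t,k-1)]_{ij}$. Iterating the recursions gives
\begin{align}
R_{t+1,i}&=\alpha\sum_jc_{0,j}R_{0,j}+\sum_{k=0}^t\sum_jc_{k,j}\varphi_{k,j}\varphi_{k,j}^\top,\label{Rsum}\\
R_{t+1,i}\tilde\theta_{t+1,i}&=\alpha\sum_jc_{0,j}R_{0,j}(\theta_{t+1}-\hat\theta_{0,j})
+\sum_{k=0}^t\sum_jc_{k,j}\varphi_{k,j}\big(\varphi_{k,j}^\top(\theta_{t+1}-\theta_k)-w_{k+1,j}\big).\label{Esum}
\end{align}
Write $P_t={\rm diag}\{P_{t,1},\dots,P_{t,n}\}$ and $\widetilde\Theta_t={\rm col}\{\tilde\theta_{t,1},\dots,\tilde\theta_{t,n}\}$. The homogeneous part of the error equation is $\widetilde\Theta_{t+1}=\alpha P_{t+1}(\A_{r(t)}\otimes I_m)P_t^{-1}\widetilde\Theta_t$. As observed in \cite{GXLL}, its transition matrix telescopes:
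\begin{equation}\label{Psi}
\Psi(t,k)=\alpha^{t-k}P_t\big(\A(t-1,k-1)\otimes I_m\big)P_k^{-1}.
\end{equation}

\section{Stability of the Distributed FFLS Algorithm over Switching Digraphs}\label{secstab}
\subsection{Some definitions}
\begin{definition}
Let $\rho$ be the largest spectral radius of the matrices $\Pi_{\St_S}$, with $\rho=0$ if no set is ever closed. The \emph{outage exponent} is $\zeta=\log(1/\rho)$.
\end{definition}

\begin{definition}
A \emph{trap} is a pair $(S,\K)$ in which $\K$ is a communicating class of $\Pi_{\St_S}$ and $\Pi_\K\ne0$. For $s\ge0$, let
\begin{equation}\label{gN}
g_N(s)=\max_{{\rm traps}\ (S,\K)}\ \max_{b\in\St}\ \E_b\Big[I_{\{r(1),\dots,r(N)\in\K\}}\,\|\A(N,0)\one_{S^c}\|_\infty^{-s}\Big],
\end{equation}
with $g_N=0$ if there is no trap. Put $\Lambda(s)=\limsup_NN^{-1}\log g_N(s)$. The \emph{dilution exponent} is
\[
\chi=\sup\{s\ge0:\Lambda(s)<0\}.
\]
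\end{definition}

Both exponents depend on the network alone.

\subsection{Assumptions}
\begin{assumption}\label{anet}
The chain is irreducible, and the union of the digraphs $\mathcal G_b$ is strongly connected.
\end{assumption}

\begin{remark}\label{remexp}
Under Assumption \ref{anet}, each $\Pi_{\St_S}$ is a proper principal submatrix of an irreducible stochastic matrix, so $\zeta>0$. If there is no trap, as for a fixed strongly connected digraph, then $\zeta=\chi=\infty$. Otherwise $\Lambda(0)=-\zeta$ is finite, and $\Lambda$ is convex by H\"older's inequality. Since the norm in (\ref{gN}) lies in $[\delta^N,1]$, $\Lambda$ is nondecreasing and $\Lambda(s)\le-\zeta+s\log(1/\delta)$. Thus $\chi\ge\zeta/\log(1/\delta)>0$. For balanced digraphs the two sides of (\ref{closed}) have the same sum and are therefore equal, so $\chi=\infty$.
\end{remark}

\begin{assumption}[Weak Cooperative Excitation Condition]\label{aexc}
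There are constants $\varepsilon,\eta,M>0$ such that
\[
\Pr\{\lambda_{\min}(G(k+N,k))<\varepsilon\}\le Me^{-\eta N}\qquad\text{for all }k\ge0,\ N\ge1 .
\]
\end{assumption}

\begin{assumption}[Non-anticipation]\label{acau}
With $\mathscr G_t=\sigma\{r(k),\varphi_{k,i}:k\le t,\ i\in\V\}$, we have $\Pr\{r(t+1)=b\,|\,\mathscr G_t\}=\Pi_{r(t)b}$ for all $t$ and $b$.
\end{assumption}

Assumption \ref{acau} holds for a fixed graph, and for a chain independent of the regressors. It also allows the regressors to depend on past link states, as happens when the estimates are fed back.

\begin{remark}
Suppose that the regressors take values in a fixed finite set. Then Assumption \ref{aexc} is necessary for $\sup_t\E\|P_t\|^q<\infty$, whatever $q>0$ is. Indeed, every nonsingular $G(t,k)$ is then at least $\varepsilon I_m$ for a fixed $\varepsilon>0$. If $G(t,t-N)$ is singular, evaluating (\ref{Rsum}) on a null vector gives $\|P_{t+1}\|\ge c\alpha^{-N}$. By Markov's inequality this has probability $O(\alpha^{qN})$.
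\end{remark}

The condition used in \cite{GXLL} concerns regressors adapted to a filtration $\{\mathscr F_t\}$. It requires an integer $h\ge1$ and constants $M>0$, $\lambda\in(0,1)$ such that
\begin{equation}\label{CE}
\E\prod_{l=k+1}^t(1-\lambda_l)\le M\lambda^{t-k},\qquad t\ge k\ge0,
\end{equation}
where
\[
\lambda_l=\frac h{h+1}\lambda_{\min}\big(\E(Z_l|\mathscr F_{lh})\big),\qquad
Z_l=\frac1{nh}\sum_{i=1}^n\sum_{k=lh+1}^{(l+1)h}\frac{\varphi_{k,i}\varphi_{k,i}^\top}{1+\|\varphi_{k,i}\|^2}.
\]
Let $\kappa$ be the positive root of
\begin{equation}\label{kappa}
\kappa(1+h\kappa)=(1+h)\lambda .
\end{equation}
It satisfies $\lambda<\kappa<\sqrt\lambda$.

\begin{lemma}\label{lemCE}
Condition (\ref{CE}) implies Assumption \ref{aexc} with $\varepsilon=1/4$ and any positive $\eta<h^{-1}\log(1/\kappa)$.
\end{lemma}
\begin{proof}
We may take $N\ge4h$. The window $(k,k+N]$ contains $N'\ge N/h-3$ consecutive blocks $(lh,(l+1)h]$ with $l\ge1$. Sums and products below run over these blocks.

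Fix a unit vector $z$, and put $Y_l=z^\top Z_lz\in[0,1)$ and $\psi_l=1-(1+1/h)\lambda_l$. Then $0<\E(1-Y_l|\mathscr F_{lh})\le\psi_l$, so $\E\prod_l[(1-Y_l)/\psi_l]\le1$. On the event $H=\{\sum_lY_l\le1/2\}$ we have $\prod_l(1-Y_l)\ge1/2$. Hence
\[
\E\Big[I_H\prod_l\psi_l^{-1}\Big]\le2 .
\]
Let $\vartheta=h\kappa/(1+h\kappa)$. The weighted arithmetic--geometric mean inequality and (\ref{kappa}) give
\[
1-\lambda_l=\frac{1+h\psi_l}{1+h}\ge\frac{1+h\kappa}{1+h}\Big(\frac{\psi_l}\kappa\Big)^\vartheta=\lambda\kappa^{-1-\vartheta}\psi_l^\vartheta .
\]
By H\"older's inequality and (\ref{CE}),
\[
\Pr(H)(\lambda\kappa^{-1-\vartheta})^{\frac{N'}{1+\vartheta}}
\le\E\Big[I_H\prod_l(1-\lambda_l)^{\frac1{1+\vartheta}}\psi_l^{-\frac\vartheta{1+\vartheta}}\Big]
\le(M\lambda^{N'})^{\frac1{1+\vartheta}}2^{\frac\vartheta{1+\vartheta}}.
\]
Thus $\Pr(H)\le C\kappa^{N'}$.

The unit sphere has a $1/(8N')$-net with at most $(1+16N')^m$ points. We have $\sum_lZ_l\le G(k+N,k)$ and $\|\sum_lZ_l\|\le N'$. So if $\lambda_{\min}(G(k+N,k))<1/4$, then $H$ occurs for some $z$ in the net. A union bound finishes the proof.
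\end{proof}

\begin{remark}
The converse fails. Let $n=m=1$, let $\tau$ be a positive integer with $\Pr\{\tau>N\}=2^{-N}$, and let $\varphi_k$ be $1$ if $\tau$ divides $k$ and $0$ otherwise. Then Assumption \ref{aexc} holds. Since $\psi_l\le1-\lambda_l$, condition (\ref{CE}) and the Schwarz inequality would give $\E\prod_{l=1}^N(1-Z_l)^{1/2}\le(M\lambda^N)^{1/2}$. But the event $\{\tau=\lceil\sqrt N\rceil\}$ contributes at least $e^{-C\sqrt N}$ to the left side. So (\ref{CE}) fails for every $h$, $\lambda$ and filtration.
\end{remark}

\subsection{Main results}
For $q>0$ define
\begin{equation}\label{xq}
x_q=\min\Big\{\zeta,\ \frac{\eta}{1+q/\chi}\Big\},
\end{equation}
with $q/\infty=0$. We begin with two lemmas about the network.

\begin{lemma}\label{lemout}
Under Assumption \ref{anet}, for every $x\in(0,\zeta)$ there is $C$ such that, for all $b$ and $N$,
\[
\Pr\nolimits_b\{\A(N,0)\text{ has a zero entry}\}\le Ce^{-xN}.
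\]
\end{lemma}
\begin{proof}
Fix $j$, and let $U_k$ be the support of $\A(k,0)e_j$. These sets increase with $k$. If $U_k=U_{k-1}\ne\V$, then $U_k^c$ is closed in state $r(k)$.

There are at most $(N+1)^n$ sequences $(U_0,\dots,U_N)$ with $U_N\ne\V$. For each of them, the times without growth form at most $n$ intervals of total length at least $N-n$. On each interval the chain must stay in a prescribed set $\St_S$. Take $x'\in(x,\zeta)$. By the spectral radius formula, staying in $\St_S$ for $d$ steps has conditional probability at most $Ce^{-x'd}$. So each sequence has probability at most $Ce^{-x'N}$. Summing over the sequences and over $j$ proves the lemma.
\end{proof}

Define
\[
\mu(t,k)=\min_j\|\A(t,k)e_j\|_\infty .
\]
It is small when the data of some sensor have a small weight everywhere in the network. It is nonincreasing in $t$, and $\mu(k,k)=1$. The next lemma shows that the traps account for all dilution.

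\begin{lemma}\label{lemdil}
Under Assumption \ref{anet}, $\sup_N\max_b\E_b\,\mu(N,0)^{-s}<\infty$ for every $s\in(0,\chi)$.
\end{lemma}
\begin{proof}
Let $F_N=\max_{b,j}\E_b\|\A(N,0)e_j\|_\infty^{-s}$. This sequence is finite and nondecreasing, and it suffices to bound it. Since $\Lambda(s)<0$, we have $g_N(s)\le Ce^{-\gamma N}$ for some $\gamma>0$.

Put $J=n|\St|$, $N_0=0$ and $N_i=\ell^i$ for $1\le i\le J$, where the integer $\ell\ge2$ is chosen below. Call $(N_{i-1},N_i]$ the $i$-th stretch. Fix $j$, and let $U_k$ be as in the previous proof. We claim that if $U_{N_J}\ne\V$, then almost surely there are $i\le J$ and a trap $(S,\K)$ with
\begin{equation}\label{steady}
U_{N_{i-1}}=S^c,\qquad r(k)\in\K\quad\text{for }N_{i-1}<k\le N_i .
\end{equation}
Indeed, $U_k$ takes at most $n-1$ values and grows in at most $n-2$ stretches. The stretches on which it keeps a given value $S^c$ are consecutive, and during them the chain stays in $\St_S$. While there, it cannot return to a communicating class of $\Pi_{\St_S}$ that it has left. So it changes class within at most $|\St|-1$ of these stretches. Since $(n-2)+(n-1)(|\St|-1)<J$, some stretch has neither growth nor a change of class. Its length is at least two, so its class satisfies $\Pi_\K\ne0$. This proves the claim.

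Let $N\ge N_J$. If $U_{N_J}=\V$, every entry of $\A(N,0)e_j$ is at least $\delta^{N_J}$. On the event (\ref{steady}), let $j^*$ be the first index of a largest entry of $\A(N_i,0)e_j$. Since $\A(N_{i-1},0)e_j\ge\delta^{N_{i-1}}\one_{S^c}$,
\[
\|\A(N,0)e_j\|_\infty\ge\delta^{N_{i-1}}\,\|\A(N_i,N_{i-1})\one_{S^c}\|_\infty\,\|\A(N,N_i)e_{j^*}\|_\infty .
\]
Apply the Markov property at $N_i$ and then at $N_{i-1}$, and sum over $i$ and the traps. This gives
\[
F_N\le\delta^{-sN_J}+F_N\cdot C\sum_{i=1}^J\delta^{-sN_{i-1}}e^{-\gamma(N_i-N_{i-1})},
\]
with $C$ independent of $\ell$. Each summand tends to zero as $\ell\to\infty$. For a large fixed $\ell$ we obtain $F_N\le2\delta^{-sN_J}$ for all $N\ge N_J$.
\end{proof}

We now bound the moments of $P_t$. No moment condition on the regressors is needed.

\begin{lemma}\label{lemP}
Let Assumptions \ref{anet} and \ref{aexc} hold, and let $q>0$. Then $\sup_t\E\|P_t\|^q<\infty$ in each of the following cases:
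\begin{itemize}
\item[(i)] $q\log(1/\alpha)<x_q$, and Assumption \ref{acau} holds;
\item[(ii)] $q\log(1/\alpha)<x_q/3$.
\end{itemize}
\end{lemma}
\begin{proof}
We may decrease $\varepsilon$ so that $\varepsilon\|P_0\|\le1$. We shall find $x>q\beta$ and $\Gamma<\infty$ such that, for all integers $K\ge2$, $B\ge1$ and $t\ge0$,
\begin{equation}\label{tail}
\Pr\big\{\|P_{t+1}\|>\varepsilon^{-1}\delta^{-2B}\alpha^{-(K+1)B}\big\}\le C_Ke^{-B(xK-\Gamma)}.
\end{equation}
Here and below $C_K$ is independent of $B$ and $t$. This suffices: fix $K$ so large that
\[
q\big[(K+1)\beta+2\log(1/\delta)\big]<xK-\Gamma ,
\]
and sum over the geometric levels $B=1,2,\dots$.

By (\ref{Rsum}), $\|P_{t+1}\|\le\alpha^{-t-1}\|P_0\|$. So the event in (\ref{tail}) is empty when $KB>t$, and we assume $KB\le t$.

\emph{Step 1: the data that reach every sensor.}
Put $k_c=t-(K-c)B$. For $1\le c\le K$, call $(k_{c-1},k_c]$ cell $c$. It is \emph{connected} if $\A(k_c,k_{c-1})$ has no zero entry. Let $c'$ denote the first connected cell after $c$, when there is one.

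We label the cells \emph{heard} or \emph{lost} by backward induction. Cell $K$ is lost. A cell $c<K$ is heard if cell $c+1$ is connected, or if cell $c+1$ is heard and
\begin{equation}\label{heard}
\mu(k_{c'-1},k_c)\ge\alpha^{cB}.
\end{equation}
Otherwise it is lost. For every heard cell, $c'$ exists and (\ref{heard}) holds.

Let $k$ belong to a heard cell $c$, and write
\[
\A(t,k-1)=\A(t,k_{c'})\,\A(k_{c'},k_{c'-1})\,\A(k_{c'-1},k_c)\,\A(k_c,k-1).
\]
The last factor has diagonal entries at least $\delta^B$. Each column of the third has an entry at least $\alpha^{cB}$. All entries of the second are at least $\delta^B$, and the first is stochastic. Hence all entries of $\A(t,k-1)$ are at least $\delta^{2B}\alpha^{cB}$. Since $t-k\le(K-c+1)B$, the weights in (\ref{Rsum}) satisfy, for all $i$ and $j$,
\begin{equation}\label{weight}
c_{k,j}\ge\delta^{2B}\alpha^{(K+1)B}.
\end{equation}

\emph{Step 2: consequences of a large $P_{t+1}$.}
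There are at most $2^K$ labelings, so it is enough to bound the probability of the event in (\ref{tail}) together with one fixed labeling. Let its maximal runs of heard cells be $\{u_l+1,\dots,v_l\}$, $1\le l\le J$, where $J\ge0$ and
\[
0=v_0\le u_1<v_1<u_2<\dots<v_J<K .
\]
Then the following events occur for each $l$:
\begin{align*}
\mathcal D_l&=\{\lambda_{\min}(G(k_{v_l},k_{u_l}))<\varepsilon\},\\
\mathcal N_l&=\{\text{cells }v_{l-1}+2,\dots,u_l\text{ are not connected}\}\cap\{\mu(k_{v_l},k_{u_l})\le\alpha^{u_lB}\}.
\end{align*}
So does $\mathcal N_{J+1}=\{\text{cells }v_J+2,\dots,K\text{ are not connected}\}$.

For $\mathcal D_l$ this follows from (\ref{Rsum}) and (\ref{weight}). The statements about connectedness hold because the successor of a lost cell is not connected. The bound on $\mu$ is trivial if $u_l=0$. Otherwise the cell $c=u_l$ is lost while $c+1$ is heard, so $c'$ exists and (\ref{heard}) fails. If a heard cell has a successor that is not connected, that successor is heard. Therefore the cells $c+1,\dots,c'-1$ are all heard, and $c'-1\le v_l$. Monotonicity of $\mu$ now gives the bound.

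The event $\mathcal N_l$ involves the chain on disjoint time intervals after $k_{v_{l-1}}$. Lemmas \ref{lemout} and \ref{lemdil} and Markov's inequality show that, for $\bar x\in(0,\zeta)$ and $s\in(0,\chi)$,
\begin{align}
\Pr(\mathcal N_l\,|\,r(k),\,k\le k_{v_{l-1}})&\le C_K\exp\{-B[\bar x(u_l-v_{l-1}-1)+s\beta u_l]\},\label{net1}\\
\Pr(\mathcal N_{J+1}\,|\,r(k),\,k\le k_{v_J})&\le C_K\exp\{-B\bar x(K-v_J-1)\}.\label{net2}
\end{align}
Assumption \ref{aexc} gives only the unconditional bound
\begin{equation}\label{data}
\Pr(\mathcal D_l)\le Me^{-B\eta(v_l-u_l)},
\end{equation}
so the bounds for different $\mathcal D_l$ cannot be multiplied.

\emph{Step 3: case (i).}
The hypothesis says that $q\beta<\min\{\zeta,\eta\}$ and $(q\beta)^2<\chi\beta(\eta-q\beta)$. Hence we can choose $x\in(q\beta,\min\{\zeta,\eta\})$ and $s\in(0,\chi)$ with
\[
\omega:=s\beta-\frac{x^2}{\eta-x}>0 .
\]
Take $\bar x=x$. Let $p_l$ be the probability of $\bigcap_{i\le l}(\mathcal D_i\cap\mathcal N_i)$, with $p_0=1$. This event belongs to $\mathscr G_{k_{v_l}}$. By Assumption \ref{acau}, (\ref{net1}) and (\ref{net2}) remain valid given $\mathscr G_{k_{v_{l-1}}}$ and $\mathscr G_{k_{v_J}}$, respectively. We prove by induction that
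\begin{equation}\label{ind}
p_l\le C_K\exp\Big\{-B\Big[xv_l-\sum_{i\le l}(x-\omega u_i)_+\Big]\Big\}.
\end{equation}
If $\eta(v_l-u_l)\ge xv_l$, this follows from (\ref{data}) alone. Otherwise $(\eta-x)(v_l-u_l)<xu_l$, so $x(v_l-u_l)\le(s\beta-\omega)u_l$. The bracket in (\ref{net1}) is then at least
\[
x(v_l-v_{l-1})-(x-\omega u_l),
\]
and (\ref{ind}) follows from the bound on $p_{l-1}$.

The $u_i$ are distinct nonnegative integers. Combining (\ref{ind}) for $l=J$ with (\ref{net2}) therefore gives (\ref{tail}) with $\Gamma=x+\sum_{u\ge0}(x-\omega u)_+$, which does not depend on $K$.

\emph{Step 4: case (ii).}
Now $3q\beta<\min\{\zeta,\eta,\eta\chi/q\}$. Choose $x>q\beta$ and $s\in(0,\chi)$ such that $3x<\min\{\zeta,\eta\}$ and $\omega:=s\beta-3x^2/\eta>0$. Take $\bar x=3x$. Put $d_l=v_l-u_l$ and $D=\sum_ld_l$.

If $\eta d_l\ge xK$ for some $l$, then (\ref{data}) gives the required bound. Otherwise $d_l<xK/\eta<K/3$ for all $l$. The Markov property of the chain alone gives $\Pr(\bigcap_{l\le J+1}\mathcal N_l)\le C_Ke^{-BQ}$, where
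\[
Q=3x(K-D-J-1)+s\beta\sum_lu_l
\ge3x\Big[K-D+\frac1K\sum_lu_ld_l\Big]-3x-\sum_l(3x-\omega u_l).
\]
Since $u_l\ge d_1+\dots+d_{l-1}$,
\[
\sum_lu_ld_l\ge\frac12\Big(D^2-\sum_ld_l^2\Big)\ge\frac12D(D-K/3).
\]
The function $K-D+D(D-K/3)/(2K)$ decreases on $0\le D\le K$ and equals $K/3$ at $D=K$. Hence (\ref{tail}) holds with $\Gamma=3x+\sum_{u\ge0}(3x-\omega u)_+$.
\end{proof}

In the next two theorems the exponents are related by
\begin{equation}\label{exps}
1\le p<\nu\le\infty,\qquad\frac1{2q}=\frac1p-\frac1\nu .
\end{equation}

\begin{theorem}\label{thexp}
Let Assumptions \ref{anet} and \ref{aexc} hold, and let (i) or (ii) of Lemma \ref{lemP} hold with $q$ given by (\ref{exps}). If $\sup_{t,i}\|\varphi_{t,i}\|_{L_\nu}<\infty$, then the homogeneous error equation is $L_p$-exponentially stable:
\[
\|\Psi(t,k)\|_{L_p}\le C\alpha^{(t-k)/2},\qquad t\ge k\ge0 .
\]
\end{theorem}
\begin{proof}
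Fix $i$ and put $X_j=(\alpha^{t-k}[\A(t-1,k-1)]_{ij}R_{k,j})^{1/2}$. The recursion gives $R_{t,i}\ge\sum_jX_j^2$. By (\ref{Psi}), the $i$-th block of $\Psi(t,k)\,{\rm col}\{z_1,\dots,z_n\}$ is $P_{t,i}\sum_jX_j(X_jz_j)$. Lemma \ref{lemproj} therefore yields
\[
\|\Psi(t,k)\|\le\sqrt n\,\alpha^{(t-k)/2}\|P_t\|^{1/2}\|P_k^{-1}\|^{1/2}.
\]
By Lemma \ref{lemP}, $\|P_t\|^{1/2}$ is bounded in $L_{2q}$. By (\ref{Rsum}),
\[
\|P_k^{-1}\|^{1/2}\le\|P_0^{-1}\|^{1/2}+\sum_{l<k}\sum_j\alpha^{(k-1-l)/2}\|\varphi_{l,j}\|,
\]
which is bounded in $L_\nu$. H\"older's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thtrack}
Let Assumptions \ref{anet} and \ref{aexc} hold, and let (i) or (ii) of Lemma \ref{lemP} hold with $q$ given by (\ref{exps}). Let $\nu_1,\nu_2\in[\nu,\infty]$ satisfy $1/\nu_1+1/\nu_2=1/\nu$. Suppose that $\sup_{t,i}\|\varphi_{t,i}\|_{L_{\nu_1}}<\infty$, that $\|\widetilde\Theta_0\|_{L_\nu}<\infty$, and that
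\[
\sigma:=\sup_{t,i}\big(\|w_{t+1,i}\|_{L_\nu}+\|\Delta\theta_t\|_{L_{\nu_2}}\big)<\infty .
\]
Then, with $C$ independent of $t$, $\sigma$ and $\widetilde\Theta_0$,
\[
\|\widetilde\Theta_t\|_{L_p}\le C\big(\alpha^{t/2}\|\widetilde\Theta_0\|_{L_\nu}+\sigma\big).
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lemproj} to (\ref{Rsum}) and (\ref{Esum}), with the matrices $(\alpha c_{0,j}R_{0,j})^{1/2}$ and $c_{k,j}^{1/2}\varphi_{k,j}^\top$. Since $c_{k,j}\le\alpha^{t-k}$, we get $\|\tilde\theta_{t+1,i}\|\le\|P_{t+1}\|^{1/2}V_t$, where
\[
V_t=\sum_j\Big[\alpha^{\frac{t+1}2}\|R_{0,j}\|^{\frac12}\|\theta_{t+1}-\hat\theta_{0,j}\|
+\sum_{k=0}^t\alpha^{\frac{t-k}2}\big(\|\varphi_{k,j}\|\,\|\theta_{t+1}-\theta_k\|+|w_{k+1,j}|\big)\Big].
\]
We have $\|\theta_{t+1}-\theta_k\|_{L_{\nu_2}}\le(t+1-k)\sigma$. The inequalities of Minkowski and H\"older thus give $\|V_t\|_{L_\nu}\le C(\alpha^{t/2}\|\widetilde\Theta_0\|_{L_\nu}+\sigma)$. The result follows from Lemma \ref{lemP} and (\ref{exps}).
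\end{proof}

By Lemma \ref{lemCE}, both theorems apply under (\ref{CE}) to every network satisfying Assumption \ref{anet}. Remark \ref{remexp} gives a simple form in the setting of \cite{GXLL}.

\begin{corollary}\label{cor}
Let Assumptions \ref{anet} and \ref{acau} and condition (\ref{CE}) hold. Suppose that the digraphs are all balanced, or that the graph is fixed. If
\begin{equation}\label{bal}
\alpha^q>\max\{\rho,\kappa^{1/h}\},
\end{equation}
then $\sup_t\E\|P_t\|^q<\infty$, and the bounds of Theorems \ref{thexp} and \ref{thtrack} hold under their moment conditions. Without Assumption \ref{acau}, the same is true with $\alpha^{3q}$ in place of $\alpha^q$.
\end{corollary}

\begin{remark}
The moment conditions of \cite{GXLL} allow $\nu_1=6p$, $\nu_2=3p$ and $\nu=2p$, so that $q=p$. The noise then needs moments of order $2p$ rather than $3p$. For bounded signals we may take $q=p/2$. On a fixed graph $\rho=0$, and (\ref{bal}) with $q=p$ holds whenever $\alpha\ge\lambda^{1/(2ph)}$. Since $a_{\min}\le1/n$, the range of $\log(1/\alpha)$ exceeds that in (\ref{old}) by a factor of at least $16mn^2(4h+D_{\mathcal G}-1)$.
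\end{remark}

\section{Instability of the Distributed FFLS Algorithm beyond the Threshold}\label{secsharp}
We now show that (\ref{xq}) cannot be improved on any network. The first step is to extract from $\chi$ a switching pattern that can be repeated.

\begin{lemma}\label{lemloop}
Let Assumption \ref{anet} hold, and let $\chi<s<\infty$. There are a trap $(S,\K)$, a state $b\in\K$, integers $\ell,d\ge1$, and a set $\mathcal W\subset\K^\ell$ of words ending in $b$, such that
\begin{equation}\label{loop}
\A_{b_\ell}\cdots\A_{b_1}\one_{S^c}\le e^{-d}\one_{S^c}\qquad\text{for all }(b_1,\dots,b_\ell)\in\mathcal W,
\end{equation}
and $\pi:=\Pr_b\{(r(1),\dots,r(\ell))\in\mathcal W\}$ satisfies $e^{-sd}<\pi\le e^{-\zeta\ell}$. Moreover, $c_0:=\inf_{i\ge0}[\Pi^{i\ell}]_{bb}>0$.
\end{lemma}
\begin{proof}
The function $\Lambda$ is convex, negative at $0$, and nonnegative on $(\chi,\infty)$. Hence $\Lambda(s)>0$, and $g_N(s)\ge e^{\gamma N}$ for some $\gamma>0$ and infinitely many $N$.

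For such an $N$, split the maximizing expectation in (\ref{gN}) according to $b'=r(1)$, $b=r(N)$, and the integer part $d$ of $-\log\|\A(N,0)\one_{S^c}\|_\infty$. There are $O(N)$ parts. One of them is therefore a set of words of probability at least $cN^{-1}e^{\gamma N}e^{-sd}$, given $r(1)=b'$. Precede these words by a shortest path of positive length in $\K$ from $b$ to $b'$. This changes the probability by a factor bounded below independently of $N$, and (\ref{loop}) holds by (\ref{closed}). For large $N$ we obtain $\pi>e^{-sd}$, which forces $d\ge1$.

Next, $\pi^i\le[\Pi_\K^{i\ell}]_{bb}$ for all $i$, so $\pi\le\rho^\ell$. Finally, $\ell$ is a multiple of the period of the chain. The positive numbers $[\Pi^{i\ell}]_{bb}$ therefore converge to a positive limit, and $c_0>0$.
\end{proof}

\begin{theorem}\label{thsharp}
Fix any network satisfying Assumption \ref{anet}, any $m\ge1$, and any $\eta,q>0$. Suppose that $q\log(1/\alpha)>x_q$. Then there are regressors with $\|\varphi_{t,i}\|\le1$, satisfying Assumption \ref{aexc} with exponent $\eta$ and Assumption \ref{acau}, such that
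\[
\sup_t\E\|P_t\|^q=\infty .
\]
If (\ref{exps}) holds, there is also a martingale difference noise, bounded in $L_\nu$, for which $\limsup_t\|\widetilde\Theta_t\|_{L_p}=\infty$ although $\theta_t\equiv0$ and $\widetilde\Theta_0=0$.
\end{theorem}
\begin{proof}
We take $\varphi_{k,i}=f_{k,i}\,e_{1+(k\bmod m)}$. Sensor $i$ is \emph{on} at time $k$ if $f_{k,i}=1$, and \emph{off} if $f_{k,i}=\alpha^{k/2}$. A window in which some sensor is on at $m$ consecutive times has Gram matrix at least $I_m$, so we use $\varepsilon=1$. The values $f_{k,i}$ will be functions of $r(0),\dots,r(k-1)$ and of auxiliary variables independent of the chain. This ensures Assumption \ref{acau}.

We shall find $x<q\beta$, a sensor $i$, and events $\Omega_t$ such that, for infinitely many $t$,
\begin{equation}\label{goal}
\Pr(\Omega_t)\ge ce^{-xt},\qquad\|R_{t+1,i}\|\le C(t+1)\alpha^t\quad\text{on }\Omega_t .
\end{equation}
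The first assertion is then immediate. For the second, let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of everything else. For all $j$, set $w_{t+1,j}=\xi_{t+1}\Pr(\Omega_t)^{-1/\nu}I_{\Omega_t}$ at the times in (\ref{goal}), and $w_{t+1,j}=0$ at other times. Averaging (\ref{Esum}) over $\xi_1,\dots,\xi_t$ leaves only the terms with $k=t$. Since $f_{t,j}\ge\alpha^{t/2}$, Jensen's inequality gives
\[
\|\tilde\theta_{t+1,i}\|_{L_p}\ge\frac{\alpha^{-t/2}}{C(t+1)}\Pr(\Omega_t)^{\frac1p-\frac1\nu}\ge\frac c{t+1}\exp\Big\{\frac{(q\beta-x)t}{2q}\Big\},
\]
which is unbounded.

It remains to obtain (\ref{goal}). In (\ref{Rsum}), the initial term and the terms of sensors that are off contribute $O((t+1)\alpha^t)$ in total. So only the terms of sensors that are on need attention.

\emph{Case 1: $q\beta>\zeta$.}
Choose $S$ such that $\Pi_{\St_S}$ has spectral radius $\rho$. Keep the sensors in $S$ off and the others on. Then Assumption \ref{aexc} holds for every $\eta$. Let $b$ index a largest entry of a nonnegative Perron eigenvector of $\Pi_{\St_S}$. From $b$, the chain stays in $\St_S$ for $N$ steps with probability at least $\rho^N$. Choose $k_0$ with $\Pr\{r(k_0)=b\}>0$, and let $\Omega_t=\{r(k)\in\St_S,\ k_0\le k\le t\}$. On this event $c_{k,j}=0$ for $i\in S$, $j\in S^c$ and $k\ge k_0$. This gives (\ref{goal}) with $x=\zeta$.

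\emph{Case 2: $q\beta>\eta$.}
Let $\tau$ be an integer variable, independent of the chain, with $\Pr\{\tau>t\}=e^{-\eta t}$ for $t\ge0$. Keep all sensors off before time $\tau$ and on from then on. Assumption \ref{aexc} holds, and $\Omega_t=\{\tau>t\}$ gives (\ref{goal}) with $x=\eta$.

\emph{Case 3: $x_q<q\beta\le\min\{\zeta,\eta\}$.}
Here $\chi<\infty$ and $\chi\beta(\eta-q\beta)<(q\beta)^2$. Choose $s>\chi$ and $x\in(0,q\beta)$ such that
\begin{equation}\label{choice}
s\beta<\frac{x^2}{\eta-x},
\end{equation}
and take $S,b,\ell,d,\mathcal W,\pi,c_0$ from Lemma \ref{lemloop}. We shall supply short bursts of excitation at geometrically spaced times and let the network dilute each of them.

Choose $k_0$ with $\Pr\{r(k_0)=b\}>0$, and a large $t_0\in k_0+\ell\mathbb N$. Let $t_{l+1}$ be the largest element of $k_0+\ell\mathbb N$ not exceeding $\eta t_l/(\eta-x)$, and put $n_l=\lceil\beta t_l/d\rceil$. Then
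\begin{equation}\label{times}
\frac{xt_l}{\eta-x}-\ell\le t_{l+1}-t_l\le\frac{xt_{l+1}}\eta .
\end{equation}
We have $n_l\log(1/\pi)\le s\beta t_l+sd$. By (\ref{choice}) and (\ref{times}), if $t_0$ is large enough, then for all $l$,
\begin{equation}\label{budget}
n_l\ge m,\qquad c_0\pi^{n_l}\ge e^{-x(t_{l+1}-t_l)}.
\end{equation}
Since $\pi\le e^{-\zeta\ell}$ and $x<\zeta$, this also gives $t_l+n_l\ell<t_{l+1}$.

Consider the following requirements, which use independent auxiliary coins.
\begin{itemize}
\item At time $t_0$: $r(t_0)=b$, and an initial coin shows heads.
\item At time $t_l+1$: coin $l$ shows heads.
\item At time $t_l+a\ell$, for $1\le a\le n_l$: the last $\ell$ states form a word of $\mathcal W$.
\item At time $t_{l+1}$: $r(t_{l+1})=b$.
\end{itemize}
Let $\Omega_t$ be the event that all requirements due by time $t$ are met; it is the whole space for $t<t_0$. Given $\Omega_{t_l}$, the chain meets its requirements in $(t_l,t_{l+1}]$ with probability at least $c_0\pi^{n_l}$. Also $\Pr\{r(t_0)=b\}\ge c_0\Pr\{r(k_0)=b\}\ge e^{-xt_0}$ for large $t_0$. By (\ref{budget}), the biases of the coins can therefore be chosen so that
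\begin{equation}\label{surv}
\Pr(\Omega_{t_l})=e^{-xt_l}\qquad\text{for all }l .
\end{equation}

Fix $j\in S^c$. Outside $\Omega_{k-1}$, all sensors are on at time $k$. On $\Omega_{k-1}$ they are all off, except that sensor $j$ is on during the bursts $t_l<k\le t_l+m$.

We first check (\ref{goal}) at $t=t_1,t_2,\dots$. On $\Omega_t$, let $k\le t$ belong to burst $l$. The set $S$ is closed from time $k$ to time $t_l+n_l\ell\le t$, and this period contains at least $n_l-m$ complete words. By (\ref{closed}) and (\ref{loop}),
\[
\|\A(t,k-1)e_j\|_\infty\le e^{-d(n_l-m)}\le C\alpha^k .
\]
So $c_{k,j}\le C\alpha^t$ for every $i$. Together with (\ref{surv}), this proves (\ref{goal}).

We next verify Assumption \ref{aexc}. Let $t_l<\tau<t_{l+1}$, and let $a=\min\{n_l,\lfloor(\tau-t_l)/\ell\rfloor\}$. Coin $l$ and the first $a$ words after $t_l$ are already required in $\Omega_\tau$. Hence $\Pr(\Omega_{t_{l+1}})\ge c_0\pi^{n_l-a}\Pr(\Omega_\tau)$, and (\ref{surv}) gives
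\[
\Pr(\Omega_\tau)\le\frac{e^{-\phi(\tau)}}{c_0\pi},\qquad
\phi(\tau)=xt_{l+1}-\Big(n_l-\frac{\tau-t_l}\ell\Big)_+\log\frac1\pi .
\]
The function $\phi$ is concave on $[t_l,t_{l+1}]$. By (\ref{budget}), $\phi(t_l)\ge0$. By (\ref{times}), $\phi(t_{l+1})=xt_{l+1}\ge\eta(t_{l+1}-t_l)$. Therefore
\begin{equation}\label{gap}
\Pr(\Omega_\tau)\le(c_0\pi)^{-1}e^{-\eta(\tau-t_l)}.
\end{equation}
Now consider a window $(k,k+N]$ with $N\ge t_0+m$, and put $\tau=k+N-m$. Choose $l$ with $t_l\le\tau<t_{l+1}$. If $t_l\ge k$, the window contains a whole burst and $G(k+N,k)\ge I_m$. If $t_l<k$, then $\tau-t_l>N-m$. Outside $\Omega_\tau$ all sensors are on during the last $m$ times of the window. So (\ref{gap}) bounds the probability in Assumption \ref{aexc} by $Ce^{-\eta N}$. Shorter windows are covered by enlarging $M$.
\end{proof}

\begin{remark}
Consider two sensors and i.i.d.\ switching, with probability $1/2$ each, between a matrix with positive entries and
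\[
\A_1=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix}.
\]
The only trap has $S=\{2\}$, and $\Lambda(s)=(s-1)\log2$. Thus $\zeta=\log2$ and $\chi=1$. For $\eta\le\log2$, the critical value of $\log(1/\alpha)$ is $\eta/(q(q+1))$. If instead both directions fail together, so that $\A_1=I_2$, it is $\eta/q$. Keeping one direction of the link alive thus reduces the worst-case range by the factor $q+1$.
\end{remark}

Finally, the range (\ref{bal}) cannot in general be enlarged by using the stronger condition (\ref{CE}). The restriction on $\lambda$ below says that one sensor is able to supply the prescribed excitation.

\begin{theorem}\label{thsharpCE}
Let Assumption \ref{anet} hold, and let $m=1$ and $1-\frac h{n(h+1)}<\lambda<1$. If $\alpha^q<\max\{\rho,\kappa^{1/h}\}$, then the divergence statements of Theorem \ref{thsharp} hold for some bounded regressors satisfying (\ref{CE}) and Assumption \ref{acau}.
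\end{theorem}
\begin{proof}
Let ``on'' now mean $f_{k,i}=F$ for a large constant $F>1$, and put $c_F=hF^2/((h+1)(1+F^2))$. Let $\{\mathscr F_t\}$ be generated by the regressors. It again suffices to obtain (\ref{goal}).

If $\alpha^q<\rho$, use Case 1 above. Then $\lambda_l\ge c_F/n\ge1-\lambda$ for large $F$, so (\ref{CE}) holds.

If $\alpha^{qh}<\kappa$, choose $z\in(\alpha^{qh},\kappa)$. Let $\tau$ be an integer variable, independent of the chain, with $\Pr\{\tau\ge l\}=z^l$ for $l\ge0$. Keep all sensors off up to time $\tau h$ and on afterwards. The events $\Omega_{lh}=\{\tau\ge l\}$ give (\ref{goal}) with $x=h^{-1}\log(1/z)$.

We have $\lambda_l\ge c_F(1-z)$ for $l\le\tau$, and $\lambda_l=c_F$ for $l>\tau$. Among $N$ consecutive indices, exactly $a$ are at most $\tau$ with probability at most $z^{a-1}$. The expectation in (\ref{CE}), with $t-k=N$, is therefore at most
\[
z^{-1}\sum_{a=0}^N\big[z(1-c_F(1-z))\big]^a(1-c_F)^{N-a}.
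\]
As $F\to\infty$, the two bases tend to $z(1+hz)/(1+h)$ and $1/(1+h)$. Both limits are less than $\lambda$, so (\ref{CE}) holds for large $F$.
\end{proof}

\section{Concluding Remarks}\label{secend}
For a finite irreducible Markov network with self-loops and a strongly connected union, and for non-anticipating regressors with excitation exponent $\eta$, the worst-case critical forgetting factor for the $q$-th moment of $P_t$ is $e^{-x_q/q}$. The network enters only through its outage and dilution exponents. Balance is not needed for stability, but it affects the threshold. As $q\to\infty$, the admissible $1-\alpha$ is of order $1/q$ when $\chi=\infty$, and of order $1/q^2$ when $\chi<\infty$.

We have not decided the boundary case $q\log(1/\alpha)=x_q$. When $\chi<\infty$, our range is sufficient, but is not claimed to be exact, for the narrower classes of regressors that satisfy (\ref{CE}) or are independent of the network. The best constant in place of $1/3$ under arbitrary dependence also remains to be found.

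\end{document}
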